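# A SHORT CONVERGENCE PROOF AND SPECTRAL ANALYSIS FOR A REGULARIZED NEWTON-LIKE METHOD IN NONNEGATIVE LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the convergence theorem of Bellavia, Gondzio and Morini for nonnegative least-squares problems of full column rank. Their method converges from every positive starting point. The rate is quadratic, even at a degenerate solution, if the regularization and the forcing term of the scaled residual test are at most of the order of the scaled gradient. Their eigenvalue bounds for the preconditioned KKT systems are derived from two matrix inequalities. One spectral statement needs correction: the preconditioned augmented matrix can have nonreal eigenvalues. Its spectrum is enclosed in a disc, which gives the claimed bounds in modulus.

## 1. Introduction.

Let $A\in\mathbb R^{m\times n}$ have full column rank and let $b\in\mathbb R^m$. The nonnegative least-squares problem

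$$\min_{x\ge0}\ q(x)=\tfrac12\|Ax-b\|^2$$

has a unique solution $x^*$. With $g(x)=A^T(Ax-b)$ and $g^*=g(x^*)$, it is characterized by

$$x^*\ge0,\qquad g^*\ge0,\qquad x_i^*g_i^*=0,\quad i=1,\dots,n. \tag{1.1}$$

Degenerate indices, for which $x_i^*=g_i^*=0$, are allowed throughout.

Bellavia, Gondzio and Morini [1] solve this problem by a regularized version of the inexact Newton-like method of [2], which builds on the affine-scaling methods of [5, 6]. Their convergence theorem [1, Theorem 3.1] asserts global convergence and, for suitable parameters, a quadratic rate. Its proof is spread over three papers. A bound on the inverse Newton matrix and an estimate of the linearization error come from [6, Lemma 2, Theorem 4]. Global convergence and the analysis of the step actually taken are obtained by adapting the proofs of [2, Theorem 2.2, Lemmas 3.2 and 3.3, Theorem 3.1]. Related results concern other iterations. Kanzow and Klug [7] obtain a short local analysis by changing the scaling so that nonsmooth analysis applies, and Morini, Porcelli and Chan [8] prove local quadratic convergence of a reduced Newton method.

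We prove the whole of [1, Theorem 3.1] without using any result from these papers. The delicate point is that the projected Newton step must eventually pass a decrease test for a quadratic model whose Hessian $N$ can be unbounded. Our proof is organised around a single vector $f$, the gradient of the model at the ideal step $x^*-x$. If $\varepsilon=\|x^*-x\|$ and $S$ is the scaling matrix, a two-case argument gives

$$\|f\|=O(\varepsilon),\qquad \|S^2f\|=O(\varepsilon^2),\qquad\text{and hence}\qquad \|Sf\|^2=f^TS^2f=O(\varepsilon^3).$$

The second estimate gives the quadratic rate. The third gives acceptance of the step, because the $N$-norm is uniformly equivalent to a diagonal norm, in which the projection is nonexpansive. No further splitting of the indices is needed.

The contribution is this short route, and several of its ingredients are known. The global part is the usual Cauchy decrease argument, as in [2, 5]. The inverse bound and the Euclidean second-order estimate go back to [6] and are reproved here. Comparing the model value of a trial step with that of the exact Newton step is also a standard device.

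We then treat the spectral results of [1], namely Theorem 4.1, Corollary 4.1 and Theorem 4.2. The first asserts that the eigenvalues of the preconditioned augmented matrix are positive. This cannot be proved as stated, since an example with $m=n=2$ has nonreal eigenvalues. We prove the stated count of unit eigenvalues, the stated formula for the real ones, and an enclosure of the entire spectrum. Theorem 4.2 is proved in full. Statement and equation numbers of [1] refer to its technical report version.

Section 2 describes the method, Section 3 proves the convergence theorem, and Section 4 deals with the preconditioned matrices.

### 1.1. Notations.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_N^2=v^TNv$, and $z^\dagger$ for the conjugate transpose. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We set $H=A^TA$ and $P(x)=\max\{0,x\}$, componentwise. The iteration index $k$ is dropped when a single iteration is considered.

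## 2. The regularized Newton-like method.

In this section we recall the method of [1] and record the bounds on its matrices that we need. For $x>0$ and $g=g(x)$, let $D$ and $E$ be the diagonal matrices with entries

$$d_i=\begin{cases}x_i&\text{if } g_i\ge0,\\ 1&\text{otherwise,}\end{cases}\qquad
e_i=\begin{cases}g_i&\text{if } 0\le g_i<x_i^2\ \text{ or }\ g_i>\sqrt{x_i},\\ 0&\text{otherwise.}\end{cases}$$

The last test is written $g_i^2>x_i$ in [1], where $g_i\ge0$ is understood since $E\succeq0$. Put

$$W=(D+E)^{-1},\qquad S=(WD)^{1/2},\qquad \Gamma=D^{-1}E,$$

with diagonal entries $w_i$, $s_i$ and $\gamma_i=e_i/x_i$. Then

$$S^2=(I+\Gamma)^{-1}\preceq I,\qquad WE=\Gamma S^2=I-S^2. \tag{2.1}$$

At each iteration a regularization $\Delta=\operatorname{diag}(\delta_i)$, with $\delta_i\in[0,1)$, defines the model

$$\psi(p)=g^Tp+\tfrac12p^TNp,\qquad N=H+\Gamma+\Delta .$$

Fix $\sigma,\theta,\beta\in(0,1)$. An iteration from $x=x_k>0$, $x\neq x^*$, consists of three steps.

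*The projected Newton step.* For a forcing term $\eta\in[0,1)$, compute $p=S\tilde p$, where

$$SNS\tilde p=-Sg+\tilde r,\qquad \|\tilde r\|\le\eta\|WDg\|. \tag{2.2}$$

These are (3.5) and (2.14) of [1]. Then set

$$y=P(x+p)-x,\qquad \alpha=\max\{\sigma,1-\|y\|\},\qquad \hat p=\alpha y .$$

*The Cauchy step.* Let $\bar c=g^TDg/(g^TDNDg)$, the minimizer of $c\mapsto\psi(-cDg)$. Set $p^C=-cDg$, where

$$c=\begin{cases}\bar c&\text{if } x-\bar cDg>0,\\ \theta/\max_i g_i&\text{otherwise.}\end{cases} \tag{2.3}$$

In the second case $1/\max_i g_i$ is the step length to the boundary along $-Dg$. Thus $0<c\le\bar c$ in both cases, and

$$\psi(p^C)=-c\Big(1-\frac{c}{2\bar c}\Big)g^TDg\le-\frac c2\,g^TDg<0. \tag{2.4}$$

*The update.* Set $x_{k+1}=x+tp^C+(1-t)\hat p$, where $t\in[0,1]$ is such that

$$\psi(x_{k+1}-x)\le\beta\,\psi(p^C), \tag{2.5}$$

and take $t=0$ whenever this value satisfies (2.5).

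The value $t=1$ always satisfies (2.5). Moreover $x+p^C>0$, and $x+\hat p>0$ because either $\alpha<1$ or $y=0$. So the iterates are well defined and positive. If one of them equals $x^*$ the method stops, and we disregard this trivial case.

**LEMMA 2.1.** *Let $\nu=\min\{1,\lambda_{\min}(H)\}>0$ and $L=1+\|H\|$. For every $x>0$ and every admissible $\Delta$,*

$$\nu S^{-2}\preceq N\preceq LS^{-2},\qquad \|(SNS)^{-1}\|\le 1/\nu,\qquad \|(S^2N)^{-1}\|\le1+L/\nu .$$

*Proof.* The first two claims follow from $S^{-2}=I+\Gamma$ and $\nu I\preceq H+\Delta\preceq LI$. The third follows from $N\succeq\nu I$ and

$$(S^2N)^{-1}=N^{-1}(I+\Gamma)=I+N^{-1}(I-\Delta-H).\qquad\square$$

## 3. Global and quadratic convergence.

For $x>0$ put $h=x^*-x$ and $\varepsilon=\|h\|$, so that $g+Hh=g^*$. The following lemma is the only place where the particular tests in the definition of $E$ matter.

**LEMMA 3.1.** *Let $\rho=g^*+\Gamma h$. As $x\to x^*$ with $x>0$, we have $\|\rho\|=O(\varepsilon)$ and $\|S^2\rho\|=O(\varepsilon^2)$.*

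*Proof.* By (1.1) and continuity, for $x$ near $x^*$ we have $g_i<\sqrt{x_i}$ whenever $x_i^*>0$, and $g_i>\sqrt{x_i}$ whenever $g_i^*>0$.

Suppose $g_i>\sqrt{x_i}$. Then $x_i^*=0$ and $\gamma_i=g_i/x_i$, so $\rho_i=g_i^*-g_i=O(\varepsilon)$. Also $s_i^2<x_i/g_i=O(\varepsilon)$. Indeed, if $g_i^*>0$ this follows from $x_i\le\varepsilon$, and if $g_i^*=0$ it follows from $x_i/g_i<g_i=O(\varepsilon)$.

Suppose $g_i\le\sqrt{x_i}$. Then $g_i^*=0$, and either $\gamma_i=0$ or $\gamma_i=g_i/x_i<x_i$. Hence $\gamma_i=O(\varepsilon)$. Indeed, if $x_i^*>0$ this follows from $g_i=O(\varepsilon)$, and if $x_i^*=0$ it follows from $x_i\le\varepsilon$. Thus $\rho_i=\gamma_ih_i=O(\varepsilon^2)$, while $s_i\le1$. $\square$

**THEOREM 3.1** ([1, Theorem 3.1]). *Let $A$ have full column rank, and let $\{x_k\}$ be generated by the method of Section 2 from any $x_0>0$.*

*i) The sequence $\{x_k\}$ converges to $x^*$.*

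*ii) Suppose that, for some $\Lambda_1,\Lambda_2>0$ and all large $k$,*

$$\|\Delta_k\|\le\Lambda_1\|W_kD_kg_k\|,\qquad \eta_k\le\Lambda_2\|W_kD_kg_k\|.$$

*Then $x_{k+1}=x_k+\hat p_k$ for all large $k$, and $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$.*

*Proof.* i) The function

$$\varphi(x)=g^TDg=\sum_i\big(x_i\max\{g_i,0\}^2+\min\{g_i,0\}^2\big)$$

is continuous on $x\ge0$ and, by (1.1), vanishes there only at $x^*$. Since $H\preceq N$, (2.4) and (2.5) give

$$q(x_{k+1})-q(x_k)\le\psi_k(x_{k+1}-x_k)\le-\tfrac12\beta c_k\varphi(x_k). \tag{3.1}$$

So the iterates stay in a bounded level set of $q$. On this set both $g$ and

$$D^{1/2}ND^{1/2}=D^{1/2}(H+\Delta)D^{1/2}+E$$

are bounded. As $\bar c\ge1/\|D^{1/2}ND^{1/2}\|$, the numbers $c_k$ in (2.3) are bounded away from zero. Summing (3.1) gives $\varphi(x_k)\to0$. Every limit point of the bounded sequence $\{x_k\}$ is therefore $x^*$.

ii) Let $x=x_k$ with $k\to\infty$, so that $\varepsilon\to0$. All implied constants are independent of $k$. By Lemma 3.1 and (2.1),

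$$WDg=S^2g=S^2\rho-S^2(H+\Gamma)h=O(\varepsilon).$$

Hence $\|\Delta\|=O(\varepsilon)$ and $\|\tilde r\|=O(\varepsilon^2)$. The vector $f=g+Nh=\rho+\Delta h$ then satisfies

$$\|f\|=O(\varepsilon),\qquad\|S^2f\|=O(\varepsilon^2),\qquad \|Sf\|=(f^TS^2f)^{1/2}=O(\varepsilon^{3/2}).$$

Equation (2.2) reads $N(p-h)=S^{-1}\tilde r-f$, so Lemma 2.1 gives

$$p-h=(S^2N)^{-1}(S\tilde r-S^2f)=O(\varepsilon^2), \tag{3.2}$$

$$S^{-1}(p-h)=(SNS)^{-1}(\tilde r-Sf)=O(\varepsilon^{3/2}). \tag{3.3}$$

Since $x^*\ge0$, projection increases no component of the error: $|y_i-h_i|\le|p_i-h_i|$. In particular $0\le1-\alpha\le\|y\|=O(\varepsilon)$. From $\hat p-h=\alpha(y-h)-(1-\alpha)h$ we obtain

$$\|\hat p-h\|=O(\varepsilon^2),\qquad \|S^{-1}(\hat p-h)\|\le O(\varepsilon^{3/2})+O(\varepsilon)\|S^{-1}h\|. \tag{3.4}$$

It remains to show that $\hat p$ is accepted. Let $\bar p=-N^{-1}g$ be the minimizer of $\psi$. It solves (2.2) with $\tilde r=0$, so it too satisfies (3.3). Now $\|S^{-1}h\|\ge\varepsilon$, and the norms $\|S^{-1}\cdot\|$ and $\|\cdot\|_N$ are uniformly equivalent by Lemma 2.1. Thus (3.3) and (3.4) give

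$$\|\bar p-h\|_N=o(\|h\|_N),\qquad \|\hat p-h\|_N=o(\|h\|_N).$$

Completing the square in $\psi$, we conclude that

$$\frac{\psi(\hat p)}{\psi(\bar p)}=1-\frac{\|\hat p-\bar p\|_N^2}{\|\bar p\|_N^2}\longrightarrow1 .$$

As $\psi(\bar p)<0$ and $\beta<1$, for large $k$ we have $\psi(\hat p)\le\beta\psi(\bar p)\le\beta\psi(p^C)$. Then $t=0$, and $x_{k+1}-x^*=\hat p-h=O(\varepsilon^2)$ by (3.4). $\square$

We close the section with a remark on the residual, which is not needed for the proof. The test in (2.2) implies the weaker inequality $\|r\|\le\eta\|WDg\|$ for $r=S\tilde r$. This is (2.9) of [1], and it is enough for (3.2). However, it cannot replace the test (2.2) in the theorem.

To see this, take $A=I_2$, $b=(-2,1)^T$, $\Delta=0$ and $\theta\ge3/4$, so that $x^*=(0,1)^T$. Let

$$x=(\xi,1-\zeta)^T,\qquad 0<\xi\le\zeta^2,\qquad 0<\zeta\le1/3 .$$

Then $g=(2+\xi,-\zeta)^T$ and $N=S^{-2}$. The step $p=(\zeta^2,\zeta)^T$ has $\|r\|=\|p+S^2g\|\le2\zeta^2$, so it passes the weaker test with $\eta=2\zeta\le2\|WDg\|$. But $\hat p=\alpha p$ and $g^Tp>0$. Hence $\hat p$ is rejected, and we may take $t=1$. Since $(2+\xi)\xi\le\zeta$, we have $(2+\xi)\bar c\ge1$, so $c=\theta/(2+\xi)$. The new iterate has $\xi_+\le\xi/4$ and $\zeta/2\le\zeta_+<\zeta$. The construction can therefore be repeated indefinitely, and the convergence is not superlinear.

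## 4. Spectra of the preconditioned matrices.

In this section we study the two preconditioned systems used in [1] to compute the Newton step. Fix $x>0$ and $\tau\in(0,1)$, and assume that

$$\mathcal L=\{i:\ s_i^2\ge1-\tau\}$$

has $n_1\ge1$ elements. The subscripts 1 and 2 on a matrix select the columns of $A$, or the diagonal blocks, belonging to $\mathcal L$ and to its complement. Put

$$C=WE+\Delta S^2=(\Gamma+\Delta)S^2,\qquad Q=A_2S_2C_2^{-1}S_2A_2^T,$$

with $Q=0$ if $n_1=n$. The augmented matrix of [1] and its preconditioner are

$$\mathcal A=\begin{pmatrix}I+Q&A_1S_1\\ S_1A_1^T&-C_1\end{pmatrix},\qquad
\mathcal P=\begin{pmatrix}I&A_1S_1\\ S_1A_1^T&-(\Delta S^2)_1\end{pmatrix}.$$

The matrix $\mathcal P$ is invertible because the Schur complement $-S_1(\Delta_1+A_1^TA_1)S_1$ is negative definite.

All bounds will follow from two inequalities. The first is a consequence of $C_2\succeq I-S_2^2\succeq\tau I$:

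$$0\preceq Q\preceq aI,\qquad a=\|A_2S_2\|^2/\tau\le\|A\|^2/\tau . \tag{4.1}$$

The second is a condition on the regularization:

$$\Gamma_1\preceq\omega\Delta_1\quad\text{for some }\omega>0. \tag{4.2}$$

For $i\in\mathcal L$, (2.1) gives $\gamma_i\le w_ie_i/(1-\tau)\le\tau/(1-\tau)$. So both choices analysed in [1] satisfy (4.2), with

$$\omega=\frac{\tau}{\delta(1-\tau)}\ \text{ if }\ \Delta_1=\delta I,\ \delta>0,\qquad\qquad
\omega=\frac1{1-\tau}\ \text{ if }\ \Delta_1=(WE)_1 . \tag{4.3}$$

The next proof is the complex form of the computation in [1, Theorem 4.1]. It uses the familiar change of sign of the second block row; see [3, 4].

**THEOREM 4.1.** *At least $m-n+n_1$ eigenvalues of $\mathcal P^{-1}\mathcal A$ equal one. If $\lambda=1+\mu$ is any other eigenvalue and $z=(u^T,v^T)^T\in\mathbb C^{m+n_1}$ is a corresponding eigenvector, then*

$$\operatorname{Re}\frac1\mu=\frac{u^\dagger u+v^\dagger(\Delta S^2)_1v}{u^\dagger Qu+v^\dagger(WE)_1v}>0 . \tag{4.4}$$

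*In particular, a real $\mu$ is positive and equals the reciprocal of this quotient, which is formula (4.9) of [1].*

*Proof.* Let $J=\operatorname{diag}(I,-I)$, $K=\operatorname{diag}(Q,(WE)_1)$ and $M=\operatorname{diag}(I,(\Delta S^2)_1)$. Then $J(\mathcal A-\mathcal P)=K\succeq0$, and $J\mathcal P-M$ is real and skew-symmetric. The eigenvalue equation becomes

$$Kz=\mu J\mathcal Pz. \tag{4.5}$$

The kernel of $K$ contains $\ker A_2^T\times\{0\}$, of dimension $m-n+n_1$. This proves the first claim.

If $\mu\neq0$, then $Kz\ne0$ and so $z^\dagger Kz>0$. Taking real parts in $1/\mu=z^\dagger J\mathcal Pz/z^\dagger Kz$ gives $\operatorname{Re}(1/\mu)=z^\dagger Mz/z^\dagger Kz$. This is positive because $u\ne0$: otherwise the first block row of (4.5) would give $A_1S_1v=0$, and hence $z=0$. $\square$

**COROLLARY 4.1.** *Assume (4.2) and let $\kappa=\max\{a,\omega\}$. Every eigenvalue $\lambda=1+\mu$ of $\mathcal P^{-1}\mathcal A$ satisfies $|\mu-\kappa/2|\le\kappa/2$. In particular,*

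$$|\mu|\le\kappa,\qquad 1\le\operatorname{Re}\lambda\le|\lambda|\le1+\kappa .$$

*Proof.* By (4.1) and (4.2), $K\preceq\kappa M$. For $\mu\ne0$, (4.4) gives $\operatorname{Re}(1/\mu)\ge1/\kappa$, that is, $|\mu|^2\le\kappa\operatorname{Re}\mu$. $\square$

With the values (4.3), the two bounds of [1, Corollary 4.1] read $\mu\le a+\omega$. They therefore hold for $|\mu|$, and the sum can be replaced by the maximum. By (4.1), the ratio of the largest to the smallest eigenvalue modulus is bounded independently of $S$.

Nonreal eigenvalues do occur. Take

$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix},\qquad x=\begin{pmatrix}2\\1\end{pmatrix},\qquad\tau=\frac12 .$$

Then $g=(2,2)^T$, $\Gamma=\operatorname{diag}(1,2)$, $S^2=\operatorname{diag}(\frac12,\frac13)$ and $\mathcal L=\{1\}$. Choose $\Delta=\operatorname{diag}(\frac12,0)$, so that $\Delta_1=(WE)_1$. Dividing the last row and the last column of $\mathcal A-(1+\mu)\mathcal P$ by $s_1$ gives a matrix with determinant

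$$\det\begin{pmatrix}\frac12-\mu&\frac12&-\mu\\[2pt] \frac12&\frac12-\mu&0\\[2pt] -\mu&0&\frac\mu2-1\end{pmatrix}=\frac\mu2\,(3\mu^2-4\mu+2).$$

The eigenvalues of $\mathcal P^{-1}\mathcal A$ are thus $1$ and $(5\pm\mathrm i\sqrt2)/3$. The positivity argument in [1, Theorem 4.1] tacitly takes the eigenvector to be real.

The projected preconditioned conjugate gradient solver used in [1] is not affected by this correction. Its convergence is governed by the positive definite matrices

$$\mathcal F=I+Q+A_1(SC^{-1}S)_1A_1^T,\qquad \mathcal G=I+A_1\Delta_1^{-1}A_1^T,$$

which are defined when $\Delta_1$ is invertible. For these, the Rayleigh quotient estimates of [1] reduce to a comparison of diagonal matrices.

**THEOREM 4.2.** *If $\Delta_1$ is invertible and (4.2) holds, the eigenvalues of $\mathcal G^{-1}\mathcal F$ lie in $[\,1/(1+\omega),\,1+a\,]$. For $\Delta_1=(WE)_1$ this is the bound of [1, Theorem 4.2],*

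$$1-\frac1{2-\tau}\le\lambda\le1+\frac{\|A_2S_2\|^2}{\tau}.$$

*Proof.* By (4.2), the matrix $(SC^{-1}S)_1=(\Gamma_1+\Delta_1)^{-1}$ lies between $(1+\omega)^{-1}\Delta_1^{-1}$ and $\Delta_1^{-1}$. Together with (4.1) and $I\preceq\mathcal G$, this gives

$$(1+\omega)^{-1}\mathcal G\preceq\mathcal F\preceq\mathcal G+Q\preceq(1+a)\,\mathcal G .$$

The last claim follows from (4.3). $\square$
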